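# Testably Learning Massart Halfspaces with $d^{5/4}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollakota, Klivans, Stavropoulos and Vasilyan gave a polynomial-time tester-learner for origin-centered halfspaces with Massart noise. We ask how much data such an algorithm needs. If either efficiency or testability is dropped, $\widetilde O(d/\epsilon)$ samples suffice. We show that when both are required, the exponent of $d$ is $5/4$, in the following sense.

We give a polynomial-time tester-learner that achieves error $\mathsf{opt}+\epsilon$ from $\widetilde O(d^{5/4}/\epsilon)$ samples and accepts every isotropic log-concave marginal. More generally, for $2\le r\le d$, time $d^{O(r)}\mathrm{poly}(1/\epsilon)$ and $\widetilde O(d^{5/4}/(r^{1/4}\epsilon))$ samples suffice. We prove a matching lower bound in the low-degree polynomial model. Even for a Gaussian target, every tester-learner solves a testing problem on which degree-$r$ polynomials need $\Omega(d^{5/4}/(r^{1/4}\epsilon))$ samples.

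The algorithm replaces the usual requirement that a gradient have small norm by a linear program. The lower bound hides a second halfspace in a continuum of bands around the first.

## 1 Introduction

Efficient algorithms for learning noisy halfspaces rely on assumptions about the marginal distribution. In the testable learning model of Rubinfeld and Vasilyan [RV23], an algorithm must check whatever it relies on. It may reject its input, but it must accept when the marginal is a designated target, such as the Gaussian. Whenever it accepts, its hypothesis must be nearly optimal, whatever the marginal is.

Gollakota, Klivans, Stavropoulos and Vasilyan [GKSV23a] showed that origin-centered halfspaces with Massart noise can be testably learned up to error $\mathsf{opt}+\epsilon$ in polynomial time. In their setting the noise model is a promise and the marginal is not. Their tester matches many moments inside a band around a candidate halfspace, and its sample size is a large polynomial in $d$. The follow-up work [GKSV23b] accepts all isotropic log-concave marginals, using testers that are analyzed at sample size $d^4/\epsilon^2$ or more.

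Neither efficiency nor testability is expensive by itself. For constant noise rate, log-concave marginals admit efficient learners with $\widetilde O(d/\epsilon)$ samples [ZSA20, ZL21]. Empirical risk minimization needs $\widetilde O(d/\epsilon)$ samples under *every* marginal [MN06], so it is an inefficient tester-learner that never rejects. We ask how many samples are needed to have both properties at once.

**Our contributions.** We answer this question up to logarithmic factors, for every running time from polynomial to exponential. In the two informal statements, the noise bound $\eta\in(0,1/2)$ is a constant.

**Theorem 1.1** (Formally stated as Theorem 4.1). *Origin-centered halfspaces with Massart noise can be testably learned up to error $\mathsf{opt}+\epsilon$ in polynomial time from $\widetilde O(d^{5/4}/\epsilon)$ samples, by one algorithm that accepts all isotropic log-concave marginals. For $2\le r\le d$, time $d^{O(r)}\mathrm{poly}(1/\epsilon)$ and $\widetilde O(d^{5/4}/(r^{1/4}\epsilon))$ samples suffice. Only $\widetilde O(d)$ labels are read.*

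**Theorem 1.2** (Formally stated as Theorem 5.1). *Let $r\le cd$ for a small constant $c$. There is a testing problem that is solved by any tester-learner for Massart halfspaces with Gaussian target, proper or not, and on which polynomials of degree $r$ need $\Omega(d^{5/4}/(r^{1/4}\epsilon))$ samples.*

Theorem 1.2 is an unconditional statement about polynomials. Reading it as a bound on all algorithms requires the usual conjecture that degree $r$ captures time $\exp(\widetilde\Theta(r))$ on problems of this kind [KWB19]. We do not optimize the dependence on $\eta$.

**Our techniques.** Earlier tester-learners certify that the points in a band are anti-concentrated, and then compare the certified bound with the norm of a gradient. With $\widetilde O(d)$ points in the band, efficient certificates lose a factor of $d^{1/4}$, and the gradient is not known accurately enough for this comparison. We compare the gradient with the *actual* anti-concentration of the sample in every direction at once, which takes only a linear program. The factor $d^{1/4}$ is then paid just once, in the width of the band. The lower bound shows that low-degree tests must pay it as well.

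### 1.1 Related work

The first tester-learners for halfspaces [RV23, GKK23] take time exponential in $\mathrm{poly}(1/\epsilon)$. Fully polynomial ones appear in [GKSV23a, GKSV23b, DKKLZ23]. The first two of these build on the analysis of gradients in a band from [DKTZ20], as does our Lemma 4.3. We take two further ideas from [GKSV23b]. One is to bound local disagreement by a single matrix norm. The other is that, under Massart noise, a narrower band can make up for weak anti-concentration. The works [GKSV25, DIKL26] also test the noise assumption, which is a stronger requirement than ours. We know of no earlier efficient tester-learner for our problem with sample size subquadratic in $d$, and of no earlier superlinear lower bound for it.

Our anti-concentration test bounds the $\ell_1/\ell_2$ distortion of a random subspace. That pairwise inner products certify distortion about $d^{1/4}$ is folklore; see [DHPT25, Facts 1.4 and 1.12]. Improving such certificates by enumerating small subsets comes from work on the restricted isometry property [KZ14, DKWB21], and [GHR24] gives a related tradeoff. Writing a vector as a combination of sample points with uniformly small coefficients is known as a Kashin representation [LV10].

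The lower bound uses the hidden-direction construction and the polynomial moment correction of [DKS17]. Its Hermite calculation follows those for planted sparse vectors [MW21, CdO22]. The new ingredient is a construction with many scales that respects the Massart promise.

### 1.2 Technical overview

Fix a candidate unit vector $w$. Write the unknown optimum as $w^*=w\cos\varphi+v\sin\varphi$ with $v\perp w$, and put $s=\langle v,x\rangle$. Let $\beta=1-2\eta$. Among the points of the band $|\langle w,x\rangle|\le\sigma$, the Massart promise gives, up to sampling error,
$$\operatorname{avg}(ys)\ \ge\ \beta\operatorname{avg}|s|-O(\sigma/\sin\varphi).$$
The left side is a coordinate of the band gradient. If it is at most $\frac\beta4\operatorname{avg}|s|$, and if $\operatorname{avg}|s|\ge a$, then $\sin\varphi=O(\sigma/(\beta a))$. So we need $\sigma\approx\epsilon a$, and collecting $m$ points in the band costs about $m/(\epsilon a)$ samples. We can efficiently certify $a\approx d^{-1/4}$.

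Asking for a gradient of norm below $\beta a$ would require $m\approx d/a^2$, and hence $d^{7/4}/\epsilon$ samples. Instead we check that $\operatorname{avg}(ys)\le\frac\beta4\operatorname{avg}|s|$ for all $v$. This says that the gradient lies in a zonotope generated by the sample, and so it is a linear feasibility problem. On log-concave data the zonotope contains a ball of radius $\Omega(\beta)$. We never certify that containment; we use it only to show that the test passes. Thus $m=\widetilde O(d)$ is enough.

One difficulty remains: uneven noise can make the gradient large even at $w^*$. We cancel it by discarding points greedily. Each decision is made before the point's label is read, so the promise still holds for the points we keep.

For the lower bound, we start with Gaussian data labeled by $\operatorname{sign}(t)$ with random noise, where $t=x_1$. We then hide the better halfspace $\operatorname{sign}(t+\theta s)$, where $\theta\approx\epsilon$. In the slice $|t|=\theta u$ with $u$ small, the inequality above forces $\mathbb E|s|\lesssim u$ if the gradient is to vanish. We keep $\mathbb Es^2=1$ by placing mass $u^2$ at distance $1/u$. These outliers would become visible once $u<d^{-1/4}$, so in those slices we omit them. The missing variance is not noticed until those slices contain about $d$ points, which takes $d^{5/4}/\epsilon$ samples.

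## 2 Preliminaries

**Notation and setup.** Throughout, $d\ge2$, logarithms are natural, and $\operatorname{sign}(0)=1$. We write $h_w(x)=\operatorname{sign}\langle w,x\rangle$, $\mathrm{err}(h)=\mathbb P[h(x)\ne y]$ and $\mathrm{dis}(h,h')=\mathbb P[h(x)\ne h'(x)]$.

A distribution on $\mathbb R^d\times\{\pm1\}$ is *$\eta$-Massart* if, for some unit vector $w^*$, $\mathbb P[y\ne h_{w^*}(x)\mid x]\le\eta$ almost surely. Put $\beta=1-2\eta>0$. Then $\mathbb E[y\mid x]\,h_{w^*}(x)\ge\beta$ and $\mathsf{opt}=\mathrm{err}(h_{w^*})$, and every classifier $h$ satisfies
$$\beta\,\mathrm{dis}(h,h_{w^*})\le \mathrm{err}(h)-\mathsf{opt}\le \mathrm{dis}(h,h_{w^*}).\tag{2.1}$$

When a unit vector $w$ is fixed, we write $t=\langle w,x\rangle$ and $z=x-tw\in w^\perp$. The notation $\widetilde O$ hides powers of $\log(d/(\beta\epsilon\delta))$. We ignore bit complexity and treat linear programming and eigenvalue computation as polynomial-time operations.

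**Definition 2.1** (Testable learning with Massart noise, following [GKSV23a, GKSV23b]). A *tester-learner* for a family $\mathcal D$ of marginals, with parameters $\eta,\epsilon,\delta$, receives independent examples from an $\eta$-Massart distribution with an arbitrary marginal. It either rejects, or accepts and outputs a classifier $h$. We require:

(a) (Soundness.) The probability that it accepts and $\mathrm{err}(h)>\mathsf{opt}+\epsilon$ is at most $\delta$.

(b) (Completeness.) If the marginal lies in $\mathcal D$, it accepts with probability at least $1-\delta$.

The Massart condition is assumed in both parts.

**Definition 2.2** (Well-behaved marginals). Fix a constant $\lambda\ge1$. A marginal is *well-behaved* if its projection onto every two-dimensional subspace has a density $q$ with $q(\xi)\ge1/\lambda$ for $\|\xi\|\le1/\lambda$, and $q(\xi)\le\lambda e^{-\|\xi\|/\lambda}$ for all $\xi$.

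All isotropic log-concave distributions are well-behaved for one absolute $\lambda$ [LV07, KLT09]. Constants in our upper bound may depend on $\lambda$.

**Proposition 2.3.** *There are constants $0<c_0<1\le C_0$ with the following property. Let the marginal be well-behaved, let $v\perp w$ be unit vectors, let $s=\langle v,x\rangle$, and let $B=\{|t|\le\sigma\}$ with $0<\sigma\le c_0$. Then:*

(a) $\mathbb P[B]\ge c_0\sigma$ *and* $\mathbb P[\operatorname{sign}(t)\,s\le0\mid B]\ge c_0$.

(b) $\mathbb P[|s|\le u\mid B]\le C_0u$ *for all* $u>0$.

(c) $\mathbb E[e^{|s|/C_0}\mid B]\le2$, *and hence* $\mathbb E[s^2\mid B]\le2C_0^2$.

(d) $\mathbb E[(1+s^2)\min(1,\theta^2/t^2)]\le C_0\theta$ *for all* $\theta>0$.

*Proof.* Take $c_0=1/(8\lambda^4)$. The rectangle $0<t<\sigma$, $-1/(2\lambda)<s<0$ has mass at least $\sigma/(2\lambda^2)$, while $\mathbb P[B]\le4\lambda^2\sigma$. This gives (a). The density of $s$ given $B$ is at most $4\lambda^3e^{-|s|/\lambda}$, which gives (b) and (c) for large $C_0$. For (d), bound the joint density by $\lambda e^{-|s|/\lambda}$ and use $\int\min(1,\theta^2/t^2)\,dt=4\theta$. ∎

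## 3 Testing properties of well-behaved distributions

This section describes three testers. Fix a unit vector $w$, an integer $2\le r\le d$ and $\epsilon\in(0,1)$. For a large constant $C_*$, set
$$L=C_*\log\frac{2d}\beta,\qquad R=L\sqrt d,\qquad m=\Big\lceil\frac{dL^4}{\beta^2}\Big\rceil,\qquad a=\frac1{L^2}\Big(\frac rd\Big)^{1/4},\qquad\theta=\frac{\epsilon}{800C_0}.\tag{3.1}$$
Taking $C_*$ large makes both $L$ and $L/\log m$ exceed any given constant, uniformly in $d$ and $\beta$.

The first tester bounds the mass of a wedge around $w^\perp$. The second certifies anti-concentration. Both are analyzed in Appendix A.

**Proposition 3.1.** *There is a polynomial-time tester $T_1$ that draws $\widetilde O(d/\epsilon)$ unlabeled examples and has the following properties.*

(a) *For any marginal, if some unit $v\perp w$ has $\mathbb P[|t|\le2\theta|\langle v,x\rangle|]>\epsilon$, then $T_1$ accepts with probability at most $0.04$.*

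(b) *If the marginal is well-behaved, then $T_1$ accepts with probability at least $0.96$.*

**Proposition 3.2.** *There are a constant $c_1>0$, independent of $C_*$, and a deterministic tester $T_2$ with the following properties. It takes a list $(z_i)_{i\in K}$ of at most $m$ vectors in $w^\perp$ and runs in time $(d/\beta)^{O(r)}$.*

(a) *If $T_2$ accepts, then $\|z_i\|\le R$ for all $i\in K$, and $\sum_{i\in K}|\langle v,z_i\rangle|\ge am$ for every unit $v\perp w$.*

(b) *Let $x_1,\dots,x_m$ be drawn independently from a well-behaved marginal conditioned on $|t|\le\sigma$, where $\sigma\le c_0$. With probability at least $0.97$, the following holds simultaneously for all $K\subseteq[m]$ with $|K|\ge c_0m/2$: the tester accepts $(z_i)_{i\in K}$, and $\sum_{i\in K}|\langle v,z_i\rangle|\ge c_1m$ for every unit $v\perp w$.*

The bound $c_1m$ in (b) is much stronger than the certified bound $am$ in (a). The third tester lets us benefit from the stronger bound without certifying it.

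**Proposition 3.3.** *There is a polynomial-time tester $T_3$ that, given $(z_i)_{i\in K}$ and $G$ in $w^\perp$, accepts if and only if*
$$\langle v,G\rangle\le\frac\beta4\sum_{i\in K}|\langle v,z_i\rangle|\qquad\text{for all }v\perp w.\tag{3.2}$$

*Proof.* The right side is the support function of the compact convex set $\{\sum_iq_iz_i:|q_i|\le\beta/4\}\subseteq w^\perp$. By the separation theorem, (3.2) holds exactly when $G$ lies in this set. Membership is a linear program in the $q_i$. ∎

## 4 Testably learning halfspaces with few samples

**Theorem 4.1** (Tester-Learner for Halfspaces with Massart Noise). *Let $\eta<1/2$, let $\epsilon,\delta\in(0,1)$, and let $2\le r\le d$ be an integer. There is a tester-learner for the family of all well-behaved marginals that draws*
$$\widetilde O\Big(\frac{d^{5/4}}{r^{1/4}\,\epsilon}\Big)\cdot\mathrm{poly}(1/\beta)$$
*examples, reads $\widetilde O(d/\beta^2)$ labels, and runs in time $(d/\beta)^{O(r)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$. When it accepts, it outputs an origin-centered halfspace.*

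Replacing $\epsilon$ by $\min(\epsilon,\beta/4)$ affects the bounds only through their dependence on $\beta$, so we assume $\epsilon\le\beta/4$. In addition to (3.1), set
$$\sigma=\frac{\beta a\theta}{16},\qquad\epsilon_0=\frac{\beta^2\sigma}{L^4}.$$
Note that $\sigma\le c_0$. We obtain a candidate from an ordinary learner and check it with Algorithm 1.

**Proposition 4.2** (Zhang and Li [ZL21]). *Given examples from an $\eta$-Massart distribution with a well-behaved marginal, a polynomial-time algorithm outputs a unit vector $w$ such that $\mathrm{dis}(h_w,h_{w^*})\le\epsilon_0$ with probability at least $1-\delta$. It draws $\widetilde O(d/\epsilon_0)\,\mathrm{poly}(1/\beta)$ examples and reads $\widetilde O(d/\beta^2)$ labels.*

Their assumptions are that two-dimensional densities are bounded above, and bounded below near the origin, and that one-dimensional tails are subexponential. All of these follow from Definition 2.2.

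> **Algorithm 1: Validating a candidate halfspace**
>
> **Input:** A unit vector $w$ and access to fresh examples.
>
> 1. Draw $\lceil100m/(c_0\sigma)\rceil$ examples. Reject if fewer than $m$ satisfy $|t|\le\sigma$. Otherwise let $(x_1,y_1),\dots,(x_m,y_m)$ be the first $m$ that do.
> 2. Set $G_0=0$ and $K=\emptyset$. For $i=1,\dots,m$: if $\operatorname{sign}(t_i)\langle G_{i-1},z_i\rangle\le0$, add $i$ to $K$ and set $G_i=G_{i-1}+y_iz_i$. Otherwise set $G_i=G_{i-1}$.
> 3. Run $T_2$ on $(z_i)_{i\in K}$, and run $T_3$ on $(z_i)_{i\in K}$ and $G_m$. Reject if either rejects.
> 4. Run $T_1$, and reject if it rejects.
> 5. Draw $\lceil100/\beta^2\rceil$ more examples. Accept if the sum of $y\,h_w(x)$ over them is positive, and reject otherwise.

Conditioned on passing Step 1, the $m$ examples are independent draws from the input distribution restricted to the band. The main structural lemma assumes nothing about the marginal.

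**Lemma 4.3.** *Let the input be any $\eta$-Massart distribution, and let $\varphi\in[0,\pi]$ be the angle between $w$ and $w^*$. If $\sin\varphi>\theta$, then Steps 1–3 all pass with probability at most $e^{-2}$.*

*Proof.* Write $w^*=w\cos\varphi+v\sin\varphi$ with $v\perp w$ a unit vector. Put $s_i=\langle v,z_i\rangle$ and $p_i=\langle w^*,x_i\rangle$, so that
$$|p_i-s_i\sin\varphi|\le\sigma.\tag{4.1}$$
Condition on passing Step 1 and on $x_1,\dots,x_m$. The labels are then independent, with $\mathbb E[y_i]\,p_i\ge\beta|p_i|$.

Let $k_i$ be the indicator that $i\in K$ and $\|z_i\|\le R$. It is determined by $y_1,\dots,y_{i-1}$. If $k_i=1$, then $|p_i|\le M:=\sigma+R\sin\varphi$. In that case Hoeffding's lemma, with $\mu=\beta/M$, gives
$$\mathbb E\,e^{-\mu y_ip_i}\le e^{-\mu\beta|p_i|+\mu^2p_i^2/2}\le e^{-\mu\beta|p_i|/2}.$$
Revealing the labels in order, we get $\mathbb E\exp\big(\mu\sum_ik_i(\beta|p_i|/2-y_ip_i)\big)\le1$. By Markov's inequality, except with probability $e^{-2}$,
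$$\sum_ik_iy_ip_i\ge\frac\beta2\sum_ik_i|p_i|-\frac{2M}\beta.\tag{4.2}$$

Suppose that (4.2) holds and Step 3 passes. We derive a contradiction. Since $T_2$ accepts, $k_i=1$ exactly for $i\in K$, and $W:=\sum_{i\in K}|s_i|\ge am$. Since $T_3$ accepts,
$$\sum_{i\in K}y_is_i=\langle v,G_m\rangle\le\beta W/4.$$
Substituting (4.1) into (4.2) gives
$$\frac\beta4W\sin\varphi+m\sigma\ \ge\ \frac\beta2\big(W\sin\varphi-m\sigma\big)-\frac{2(\sigma+R\sin\varphi)}\beta.$$
As $m\ge4/\beta$, it follows that
$$\Big(\frac{\beta W}4-\frac{2R}\beta\Big)\sin\varphi\le2m\sigma.$$
By (3.1), $am\ge L^2d^{3/4}/\beta^2\ge16R/\beta^2$. So the quantity in parentheses is at least $\beta am/8$, and $\sin\varphi\le16\sigma/(\beta a)=\theta$, a contradiction. ∎

Next we show that a good candidate passes these steps.

**Lemma 4.4.** *Let the input be $\eta$-Massart with a well-behaved marginal, and suppose that $\mathrm{dis}(h_w,h_{w^*})\le\epsilon_0$. Then Steps 1–3 all pass with probability at least $0.94$.*

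*Proof.* By Proposition 2.3(a), the expected number of draws needed to see $m$ points in the band is at most $m/(c_0\sigma)$. So Step 1 fails with probability at most $0.01$. Condition on its success.

Given the past, each index is kept with probability at least $c_0$, again by Proposition 2.3(a). Thus $|K|$ stochastically dominates a $\mathrm{Binomial}(m,c_0)$ variable, and $|K|\ge c_0m/2$ with probability at least $0.99$.

We now bound $G_m$. Within the band, $h_w$ and $h_{w^*}$ disagree with probability
$$p\le\epsilon_0/(c_0\sigma)=\beta^2/(c_0L^4).$$
If they agree at $x_i$, then $\mathbb E[y_i\mid x_i]$ has the same sign as $\operatorname{sign}(t_i)$. If also $i\in K$, then $\mathbb E[y_i\mid x_i]\langle G_{i-1},z_i\rangle\le0$ by the rule in Step 2. So only points of disagreement contribute positively to the following expectation. Cauchy–Schwarz and Proposition 2.3(c) give
$$\mathbb E\big[\mathbf 1\{i\in K\}\,y_i\langle G_{i-1},z_i\rangle\ \big|\ G_{i-1}\big]\le C_0\sqrt{2p}\,\|G_{i-1}\|.$$
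Also $\mathbb E\|z_i\|^2\le2C_0^2d$. Therefore
$$\mathbb E\|G_i\|^2\le\mathbb E\|G_{i-1}\|^2+2C_0\sqrt{2p}\ \mathbb E\|G_{i-1}\|+2C_0^2d.$$
Let $\Gamma^2=\max_{i\le m}\mathbb E\|G_i\|^2$. Summing gives $\Gamma^2\le2C_0\sqrt{2p}\,m\Gamma+2C_0^2dm$, and so
$$\Gamma\le2C_0\sqrt{2p}\,m+C_0\sqrt{2dm}=O(\beta m/L^2).$$
Hence, with probability at least $0.99$, we have $\|G_m\|\le10\Gamma\le\beta c_1m/4$.

Suppose these events hold together with the event of Proposition 3.2(b). Then $T_2$ accepts. Moreover, for every unit $v\perp w$,
$$\langle v,G_m\rangle\le\frac{\beta c_1m}4\le\frac\beta4\sum_{i\in K}|\langle v,z_i\rangle|,$$
so $T_3$ accepts. The failure probabilities sum to at most $0.06$. ∎

*Proof of Theorem 4.1.* Run the learner of Proposition 4.2 with failure probability $\delta/2$. Reject if it does not return a unit vector $w$ within its budgets for examples, labels and time. Then run Algorithm 1 on $w$ independently $O(\log(2/\delta))$ times. Output $h_w$ if most runs accept, and reject otherwise. By (2.1) and a Chernoff bound, it suffices to prove the next two claims for each fixed $w$.

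*Soundness: if $\mathrm{dis}(h_w,h_{w^*})>\epsilon$, one run accepts with probability at most $1/3$.*

Write $w^*=w\cos\varphi+v\sin\varphi$ as before, and let $E=\{|t|\le2\theta|\langle v,x\rangle|\}$. If $\sin\varphi>\theta$, the claim follows from Lemma 4.3. If $\mathbb P[E]>\epsilon$, it follows from Proposition 3.1(a).

In the remaining case $|\cos\varphi|\ge1/2$, and outside $E$ we have $|t\cos\varphi|>|\langle v,x\rangle|\sin\varphi$. Thus $h_{w^*}=\operatorname{sign}(\cos\varphi)\,h_w$ outside $E$. The disagreement exceeds $\mathbb P[E]$, so $\cos\varphi<0$. Then
$$\mathbb E[y\,h_w(x)]\le-\beta(1-\epsilon)+\epsilon\le-\beta/2.$$
By Chebyshev's inequality, Step 5 accepts with probability at most $0.04$.

*Completeness: if the marginal is well-behaved and $\mathrm{dis}(h_w,h_{w^*})\le\epsilon_0$, one run accepts with probability at least $2/3$.*

Steps 1–4 fail with probability at most $0.1$, by Lemma 4.4 and Proposition 3.1(b). Since $\mathbb E[y\,h_w(x)]\ge\beta-2\epsilon_0\ge\beta/2$, Step 5 fails with probability at most $0.04$.

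*Resources.* One run of Algorithm 1 draws
$$O(m/\sigma)+\widetilde O(d/\epsilon)=\widetilde O\Big(\frac{d^{5/4}}{r^{1/4}\beta^3\epsilon}\Big)$$
examples and reads $O(m)$ labels. Since $1/\epsilon_0=\widetilde O((d/r)^{1/4}/(\beta^3\epsilon))$, the learner also meets the stated bounds. Everything except $T_2$ runs in polynomial time. ∎

## 5 A matching low-degree lower bound

In this section we write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. A function $F$ of $n$ examples has *degree at most $r$* if, for each fixed value of $(t_i,y_i)_{i\le n}$, it is a polynomial of total degree at most $r$ in $z_1,\dots,z_n$. This class contains all ordinary polynomials of degree at most $r$ in the examples. It also allows arbitrary use of the labels and of bands around $t=0$.

Let $Q$ be the distribution with $x\sim\mathcal N(0,I_d)$ and $y=\chi\operatorname{sign}(t)$, where $\chi\in\{\pm1\}$ is independent of $x$ and $\mathbb P[\chi=-1]=\eta/2$.

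**Theorem 5.1** (Lower Bound for Massart Tester-Learners). *There is an absolute constant $c>0$ for which the following holds. Let $\eta\in(0,1/2)$, $\gamma\in(0,1)$, $0<\epsilon\le c\eta$ and $1\le r\le c\gamma^2d$. Then there are $\eta$-Massart distributions $P_v$, indexed by unit vectors $v\in\mathbb R^{d-1}$, with two properties.*

(a) *Take any tester-learner for the Gaussian marginal with parameters $\eta$, $\epsilon$ and $\delta=0.1$. Running it once and evaluating its hypothesis on $O_\eta(1/\epsilon)$ further examples distinguishes $Q$ from every $P_v$, with error probability at most $0.11$ in each case.*

(b) *Let $v$ be uniformly random, and let*
$$n\le c\,\gamma^{5/2}\,\eta\cdot\frac{d^{5/4}}{r^{1/4}\,\epsilon}.$$
*Then every $F\in L^2(Q^n)$ of degree at most $r$ satisfies*
$$\big|\mathbb E_v\mathbb E_{P_v^n}F-\mathbb E_{Q^n}F\big|\le\gamma\sqrt{\mathrm{Var}_{Q^n}F}.$$

For example, take $r=\lceil\log^2d\rceil$ and $\gamma=1/\log d$. Then polynomials of superlogarithmic degree have vanishing advantage at $n=\widetilde\Omega(d^{5/4}/\epsilon)$.

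**The construction.** We use parameters $\theta,b\in(0,1]$, to be chosen later; this $\theta$ is unrelated to (3.1). Let $g$ be the standard Gaussian density. For $u\ge2$, define
$$f_u(s)=-\mathbf 1\{s\le-u\}+q_u(s)\,\mathbf 1\{|s|\le1\},$$
where $q_u$ is the polynomial of degree at most two for which $\int s^jf_u(s)g(s)\,ds=0$ for $j=0,1,2$.

The Gram matrix of $1,s,s^2$ on $[-1,1]$ with weight $g$ is invertible and does not depend on $u$. So $q_u$ exists, and
$$\max_{[-1,1]}|q_u|=O\Big(\int_u^\infty s^2g(s)\,ds\Big)=O(e^{-u^2/4}).$$
In particular $\int f_u^2\,g=O(e^{-u^2/4})$. Fix an absolute constant $u_0\ge2$ such that $\max_{[-1,1]}|q_u|\le1/2$ for all $u\ge u_0$.

To sample from $P_v$, draw $t$, $\chi$ and $y$ as under $Q$, and put $u=|t|/\theta$. Then draw a real number $S$ as follows.

- **Inner slices, $u<b$.** Let $S$ be uniform on $[-u/2,u/2]$.
- **Middle slices, $b\le u<u_0$.** Put $\kappa=u/(4u_0)$. Let $X=1/\kappa$ with probability $\kappa^2/(1+\kappa^2)$, and $X=-\kappa$ otherwise. Let $S=\sqrt{1-\kappa^2}\,X+\kappa U$, where $U$ is independent and uniform on $[-\sqrt3,\sqrt3]$.
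- **Outer slices, $u\ge u_0$.** Let $S$ have density $g$ if $\chi=-1$, and density $(1+f_u)g$ if $\chi=1$.

Finally, set $\langle v,z\rangle=\operatorname{sign}(t)\,S$, and let the component of $z$ orthogonal to $v$ be an independent standard Gaussian.

Given $(t,y)$, the variable $S$ has mean zero in every slice, and variance one in the middle and outer slices. The proof does not need the term $\kappa U$. We include it because discrete hidden directions are open to lattice algorithms, which low-degree polynomials do not capture [ZSWB22].

**Lemma 5.2.** *The distribution $P_v$ is $\eta$-Massart with respect to $h^*(x)=\operatorname{sign}(t+\theta\langle v,z\rangle)$. Let $h_0(x)=\operatorname{sign}(t)$ and $\Delta=\mathrm{dis}(h_0,h^*)$. Then $\mathrm{err}(h_0)=\mathsf{opt}+\Delta$, and $c_2\eta\theta\le\Delta\le\theta$ for an absolute constant $c_2>0$.*

*Proof.* We have $t+\theta\langle v,z\rangle=\theta\operatorname{sign}(t)(u+S)$. So, almost surely, $h^*=h_0$ exactly when $S>-u$.

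In the inner slices $S\ge-u/2$, and in the middle slices $S\ge-(1+\sqrt3)\kappa>-u$. In both, $S$ is independent of $\chi$ given $t$. So the noise rate there is $\eta/2$.

Now consider an outer slice. If $S>-u$, then $1+f_u(S)\ge1/2$, so
$$\mathbb P[y\ne h^*(x)\mid x]=\frac{\eta/2}{\eta/2+(1-\eta/2)(1+f_u(S))}\le\eta.$$
If $S<-u$, then $1+f_u(S)=0$. Hence $\chi=-1$ and $y=h^*(x)$ almost surely.

This proves the Massart condition. It also shows that there is no noise where $h_0\ne h^*$, which gives $\mathrm{err}(h_0)=\mathsf{opt}+\Delta$. Finally,
$$\Delta=\frac\eta2\int_{u_0}^\infty\mathbb P[\mathcal N(0,1)<-u]\cdot2\theta g(\theta u)\,du.$$
The density $2\theta g(\theta u)$ of $u$ is at most $\theta$ everywhere, and at least $2\theta g(u_0+1)$ on $[u_0,u_0+1]$. Both bounds on $\Delta$ follow. ∎

Let $H_j$ be the orthonormal Hermite polynomials for $g$. Write $\omega=(t,y)$, and define
$$\phi_j(\omega)=\mathbb E_{P_v}[H_j(\langle v,z\rangle)\mid\omega],\qquad\Psi(\zeta)=\sum_{j\ge1}\mathbb E_\omega[\phi_j(\omega)^2]\,\zeta^j.$$
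These quantities do not depend on $v$. The next lemma shows that the middle and outer slices together contribute no more than our bound for the inner ones.

**Lemma 5.3.** *There is an absolute constant $C_2$ such that $\Psi(\zeta)\le C_2\,\theta b\,\zeta^2$ whenever $0\le\zeta\le(b/(4u_0))^2$.*

*Proof.* Mehler's formula states that, for $0\le\rho<1$,
$$\sum_{j\ge0}H_j(s)^2\rho^j=(1-\rho^2)^{-1/2}e^{\rho s^2/(1+\rho)}.$$
Hence, for $0<\zeta\le\rho\le1/2$ and every $J\ge0$,
$$\sum_{j\ge J}H_j(s)^2\zeta^j\le2(\zeta/\rho)^Je^{\rho s^2}.\tag{5.1}$$
We bound $\Psi_\omega=\sum_{j\ge1}\phi_j(\omega)^2\zeta^j$ in each kind of slice. Each $H_j$ is even or odd, so $\phi_j(\omega)^2=\mathbb E[H_j(S)\mid\omega]^2$.

In an inner slice, $\phi_1=0$ and $|S|\le1$. Jensen's inequality and (5.1), with $J=2$ and $\rho=1/2$, give $\Psi_\omega=O(\zeta^2)$.

In a middle slice, $\phi_1=\phi_2=0$. If $X=-\kappa$, then $|S|\le1$. The event $X=1/\kappa$ has probability at most $\kappa^2$, and on it $|S|\le2/\kappa$. Conditionally on $\omega$, therefore,
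$$\phi_j^2\le2\,\mathbb E[H_j(S)^2\mid X=-\kappa]+2\kappa^4\,\mathbb E[H_j(S)^2\mid X=1/\kappa].$$
Apply (5.1) with $J=3$, using $\rho=1/2$ for the first term and $\rho=\kappa^2\ge\zeta$ for the second. This gives
$$\Psi_\omega=O(\zeta^3)+O\big(\kappa^4(\zeta/\kappa^2)^3\big)=O(\zeta^3/u^2).$$

In an outer slice, $\phi_1=\phi_2=0$ again. Parseval's identity gives $\Psi_\omega\le\zeta^3\int f_u^2\,g=O(\zeta^3e^{-u^2/4})$.

The density of $u$ is at most $\theta$. Integrating the three bounds gives
$$\Psi(\zeta)=O\big(\theta(b\zeta^2+\zeta^3/b+\zeta^3)\big),$$
which is $O(\theta b\zeta^2)$ because $\zeta\le b^2\le 1$. ∎

*Proof of Theorem 5.1.* Set
$$\theta=\frac{2\epsilon}{c_2\eta},\qquad M=\frac{2e}\gamma,\qquad\zeta_k=M\sqrt{2k/d},\qquad b=4u_0\sqrt{\zeta_r}.$$
If $c$ is small enough, the hypotheses ensure that $\theta\le1$ and $b\le1$.

*Part (a).* If the tester-learner rejects, answer "planted". Otherwise let $h$ be its output. Draw $n'=\lceil C_\eta/\epsilon\rceil$ new examples, and let $Z$ be the sum over them of
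$$\mathbf 1\{h_0(x)\ne y\}-\mathbf 1\{h(x)\ne y\}.$$
Answer "planted" exactly when $Z\ge\epsilon n'/2$.

Under $Q$, the tester-learner accepts with probability at least $0.9$. A summand is nonzero only when $h(x)\ne h_0(x)$. It is then $+1$ with probability $\eta/2\le1/4$, and $-1$ otherwise. So $\mathbb E\,2^Z\le1$, and $\mathbb P[Z\ge\epsilon n'/2]\le2^{-\epsilon n'/2}$.

Under $P_v$, with probability at least $0.9$, the tester-learner either rejects or outputs $h$ with $\mathrm{err}(h)\le\mathsf{opt}+\epsilon$. In the second case, Lemma 5.2 shows that each summand has mean at least $\Delta-\epsilon\ge\epsilon$. By (2.1), its variance is at most
$$\mathrm{dis}(h,h_0)\le\epsilon/\beta+\theta=O_\eta(\epsilon).$$
Chebyshev's inequality gives $\mathbb P[Z<\epsilon n'/2]=O_\eta(1/(\epsilon n'))$. Both tail bounds are at most $0.01$ for large $C_\eta$.

*Part (b).* The tuple $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$ has the same law under $Q^n$ and under every $P_v^n$. Expand $F$ in orthonormal multivariate Hermite polynomials:
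$$F=\sum_{|\boldsymbol\alpha|\le r}F_{\boldsymbol\alpha}(\boldsymbol\omega)\prod_{i=1}^nH_{\alpha_i}(z_i).$$
Here $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$ is a tuple of multi-indices and $|\boldsymbol\alpha|$ is its total degree. Define
$$\Lambda_{\boldsymbol\alpha}(\boldsymbol\omega)=\mathbb E_v\prod_{i=1}^n\mathbb E_{P_v}[H_{\alpha_i}(z_i)\mid\omega_i].$$
The difference of means in (b) equals $\sum_{\boldsymbol\alpha\ne0}\mathbb E[F_{\boldsymbol\alpha}\Lambda_{\boldsymbol\alpha}]$. Also $\sum_{\boldsymbol\alpha\ne0}\mathbb E F_{\boldsymbol\alpha}^2\le\mathrm{Var}_{Q^n}F$. By Cauchy–Schwarz, it suffices to show that
$$\sum_{k=1}^rV_k\le\gamma^2,\qquad\text{where }V_k=\sum_{|\boldsymbol\alpha|=k}\mathbb E\Lambda_{\boldsymbol\alpha}^2.$$

For one example and any $\xi\in\mathbb R^{d-1}$, integrating out the Gaussian component of $z$ gives
$$\mathbb E_{P_v}\big[e^{\langle\xi,z\rangle-\|\xi\|^2/2}\ \big|\ \omega\big]=\sum_{j\ge0}\phi_j(\omega)\frac{\langle\xi,v\rangle^j}{\sqrt{j!}}.$$
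Comparing coefficients of $\xi^\alpha$ shows that, for $|\alpha|=j$,
$$\mathbb E_{P_v}[H_\alpha(z)\mid\omega]=\phi_j(\omega)\sqrt{j!/\alpha!}\ v^\alpha.$$
Write $\Lambda_{\boldsymbol\alpha}^2$ as an expectation over independent copies $v,v'$, and use $\sum_{|\alpha|=j}(j!/\alpha!)v^\alpha v'^\alpha=\langle v,v'\rangle^j$. Since the $\omega_i$ are independent,
$$V_k=\mathbb E\langle v,v'\rangle^k\cdot[\zeta^k]\big(1+\Psi(\zeta)\big)^n,$$
where $[\zeta^k]$ extracts the coefficient of $\zeta^k$.

The first factor vanishes for odd $k$. For even $k$ it is at most $(k-1)!!/(d-1)^{k/2}\le(2k/d)^{k/2}$. The series $\Psi$ has nonnegative coefficients, so the second factor is at most $\zeta_k^{-k}e^{n\Psi(\zeta_k)}$. For $k\le r$ we have $\zeta_k\le\zeta_r=(b/(4u_0))^2$, so Lemma 5.3 gives
$$V_k\le M^{-k}\exp\Big(k\cdot\frac{2C_2\,n\theta bM^2}d\Big).$$
Now $\theta bM^2=O\big((\epsilon/\eta)\,\gamma^{-5/2}(r/d)^{1/4}\big)$. By the assumption on $n$, the fraction in the exponent is at most $1$ when $c$ is small. Hence $V_k\le(e/M)^k=(\gamma/2)^k$, and the sum over even $k\ge2$ is at most $\gamma^2$. ∎

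## References

[CdO22] H. Chen and T. d'Orsi. On the well-spread property and its relation to linear regression. arXiv:2206.08092.

[DHPT25] I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.

[DIKL26] I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu. Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.

[DKKLZ23] I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu and N. Zarifis. Efficient testable learning of halfspaces with adversarial label noise. arXiv:2303.05485.

[DKS17] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020.

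[DKWB21] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.

[GHR24] V. Guruswami, J.-T. Hsieh and P. Raghavendra. Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold. arXiv:2405.05373.

[GKK23] A. Gollakota, A. R. Klivans and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.

[GKSV23a] A. Gollakota, A. R. Klivans, K. Stavropoulos and A. Vasilyan. An efficient tester-learner for halfspaces. arXiv:2302.14853.

[GKSV23b] A. Gollakota, A. R. Klivans, K. Stavropoulos and A. Vasilyan. Tester-learners for halfspaces: universal algorithms. arXiv:2305.11765.

[GKSV25] S. Goel, A. R. Klivans, K. Stavropoulos and A. Vasilyan. Testing noise assumptions of learning algorithms. arXiv:2501.09189.

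[KLT09] A. R. Klivans, P. M. Long and A. K. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM 2009.

[KWB19] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[KZ14] P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. IEEE Transactions on Information Theory, 2014.

[LV07] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[LV10] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.

[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[MW21] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

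[RV23] R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.

[Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.

[ZL21] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. COLT 2021. arXiv:2102.05312.

[ZSA20] C. Zhang, J. Shen and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. NeurIPS 2020.

[ZSWB22] I. Zadik, M. J. Song, A. S. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

## A Proofs for Section 3

Matrices in this appendix act on $w^\perp$.

### A.1 Proof of Proposition 3.1

The tester $T_1$ draws $N=\lceil Cd\log^3(2d/\epsilon)/\epsilon\rceil$ points, where $C$ is a large constant. It forms
$$Y=\sum_{i=1}^N\min(1,\theta^2/t_i^2)\,(I+z_iz_i^\top),$$
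where the minimum is $1$ at $t_i=0$. It accepts if $\|Y\|_{\mathrm{op}}\le\epsilon N/8$, and rejects otherwise.

*Part (a).* Fix such a $v$, let $s=\langle v,x\rangle$, and let $E=\{|t|\le2\theta|s|\}$. On $E$ we have $(1+s^2)\min(1,\theta^2/t^2)\ge1/4$. So acceptance implies that at most $4v^\top Yv\le\epsilon N/2$ of the points lie in $E$. Since $\mathbb P[E]>\epsilon$, Chebyshev's inequality bounds the probability of this by $4/(\epsilon N)\le0.04$.

*Part (b).* The coordinates of $z$ in an orthonormal basis have exponential tails. So with probability at least $0.99$, all $N$ points satisfy $1+\|z_i\|^2\le R'$, for some $R'=O(d\log^2(dN))$. Let $Y'$ be the sum defining $Y$, restricted to the points that satisfy this bound. By Proposition 2.3(d), $\|\mathbb EY'\|_{\mathrm{op}}\le C_0\theta N$.

The matrix Chernoff bound [Tro15, Theorem 5.1.1] applies to sums of independent positive semidefinite matrices of norm at most $R'$. It gives
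$$\mathbb E\|Y'\|_{\mathrm{op}}\le(e-1)\|\mathbb EY'\|_{\mathrm{op}}+R'\log d,$$
which is at most $3C_0\theta N$ for large $C$. Since $\epsilon N/8=100C_0\theta N$, Markov's inequality gives $\|Y'\|_{\mathrm{op}}\le\epsilon N/8$ with probability at least $0.97$. Finally, $Y=Y'$ with probability at least $0.99$. ∎

### A.2 Proof of Proposition 3.2

Let $u_1=c_0/(8C_0)$ and $c_1=c_0u_1^2/4$. The tester $T_2$ accepts if and only if all of the following hold.

1. $\|z_i\|\le R$ for every $i\in K$.
2. $\sum_{i\in K}z_iz_i^\top\succeq c_1mI$.
3. For every $J\subseteq K$ with $|J|\le r$ and every $\xi\in\{\pm1\}^J$,
$$\sum_{i,j\in J,\ i\ne j}\xi_i\xi_j\langle z_i,z_j\rangle\le6L^2\sqrt d\,|J|^{3/2}.$$

This takes time $(2m)^r\,\mathrm{poly}(m)=(d/\beta)^{O(r)}$.

*Part (a).* Take any $J\subseteq K$ of size $k$ and any signs $\xi$. If $k\le r$, the sum in Check 3 is at most $6L^2dk$, because $k\le d$. If $k>r$, averaging Check 3 over the $r$-element subsets of $J$ bounds that sum by
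$$\frac{k(k-1)}{r(r-1)}\cdot6L^2\sqrt d\,r^{3/2}\le12L^2k^2\sqrt{d/r}.$$
Adding the diagonal terms, we obtain in both cases
$$\Big\|\sum_{i\in J}\xi_iz_i\Big\|^2\le7L^2dk+12L^2k^2\sqrt{d/r}.\tag{A.1}$$

Fix a unit $v\perp w$, and let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the numbers $|\langle v,z_i\rangle|$, $i\in K$, in decreasing order. Apply (A.1) to the first $k$ of these indices, with $\xi_i=\operatorname{sign}\langle v,z_i\rangle$. The left side is at least $(ks_{(k)})^2$, so
$$s_{(k)}^2\le7L^2d/k+12L^2\sqrt{d/r}.$$
Let $\tau=5L(d/r)^{1/4}$. If $s_{(k)}>\tau$, the last term is at most $s_{(k)}^2/2$, and hence $s_{(k)}^2\le14L^2d/k$. Otherwise $s_{(k)}^2\le\tau s_{(k)}$. By Check 2,
$$c_1m\le\sum_ks_{(k)}^2\le14L^2d(1+\log m)+\tau\sum_ks_{(k)}.$$
Since $m\ge dL^4$ and $\log m\le L$, the first term on the right is at most $c_1m/2$ for large $C_*$. Therefore $\sum_ks_{(k)}\ge c_1m/(2\tau)\ge am$.

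*Part (b).* We describe three events. None depends on $K$, and each has probability at least $0.99$.

First, apply Proposition 2.3(c) to each vector of an orthonormal basis of $w^\perp$. Except with probability $2mde^{-L/C_0}\le0.01$, every coordinate of every $z_i$ is at most $L$ in absolute value. This gives Check 1.

Second, the slabs $\{z:|\langle v,z\rangle|\le u_1\}$, for unit $v\perp w$, form a class of VC dimension $O(d)$. By Proposition 2.3(b), each has probability at most $c_0/8$. As $m\ge dL^4$, uniform convergence shows that, with probability at least $0.99$, no such slab contains more than $c_0m/4$ of the points. Then for every unit $v\perp w$, any $K$ of size at least $c_0m/2$ contains at least $c_0m/4$ indices with $|\langle v,z_i\rangle|>u_1$. This gives Check 2, and also $\sum_{i\in K}|\langle v,z_i\rangle|\ge c_1m$.

Third, fix indices $i_1<\dots<i_k$ in $[m]$ with $k\le r$, and fix signs $\xi_1,\dots,\xi_k$. Put
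$$Z_j=\sum_{l\le j}\xi_lz_{i_l},\qquad U_j=\frac{|\langle Z_{j-1},z_{i_j}\rangle|}{\|Z_{j-1}\|},$$
with $U_j=0$ if $Z_{j-1}=0$. Conditioning successively and using Proposition 2.3(c) gives $\mathbb E\exp(\sum_jU_j/C_0)\le2^k$. So $\sum_jU_j>kL$ with probability at most $(2e^{-L/C_0})^k$. There are at most $(2m)^k$ choices of indices and signs, and
$$\sum_{k\ge1}(4me^{-L/C_0})^k\le0.01.$$
Hence, with probability at least $0.99$, we have $\sum_jU_j\le kL$ for all choices.

Suppose the first and third events hold, and let $Z^*=\max_{j\le k}\|Z_j\|$. Expanding $\|Z_j\|^2$ gives $(Z^*)^2\le kR^2+2kLZ^*$. Since $k\le d$, this implies
$$Z^*\le\sqrt k\,R+2kL\le3L\sqrt{kd}.$$
The sum in Check 3 equals $2\sum_j\xi_j\langle Z_{j-1},z_{i_j}\rangle$, which is at most $2kLZ^*\le6L^2\sqrt d\,k^{3/2}$. This gives Check 3. ∎
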